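# A limit for lifting clique tree inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A. Fischer and F. Fischer strengthened the clique tree inequalities for the symmetric quadratic traveling salesman problem (SQTSP) by adding quadratic variables with nonnegative coefficients. We show that no improvement of these coefficients can bound the integrality gap. For every sufficiently large number $n$ of nodes we construct an instance with two-color reload costs in which every tour costs at least 2. The relaxation formed by the whole traveling salesman polytope and *all* valid nonnegative liftings of *all* clique tree inequalities has value 0. The value stays 0 if we also lift every inequality that arises by zero node lifting from a nontrivial facet on at most $10^{-9}n$ nodes. The example carries over to the asymmetric problem. In contrast, if only the edges of a balanced bipartite graph may be used, then the liftings of one subtour elimination constraint, added to the basic model, describe the polytope completely.

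**Keywords:** quadratic traveling salesman problem, clique tree inequalities, lifting, integrality gap

**MSC:** 90C57, 90C27

## 1 Introduction

In the symmetric quadratic traveling salesman problem (SQTSP) a tour pays for each pair of consecutive edges. The problem goes back to Jäger and Molitor [9], and Fischer and Helmberg [3] studied its polytope. A basic special case is that of reload costs [1], where the edges are colored and a tour pays for changes of color.

Let $V$ be a set of $n\ge 6$ nodes. A *2-edge* $ijk=kji$ is a path on three nodes with middle node $j$. A *tour* is a cycle through all nodes. We use variables $x_{ij}$ for the edges and $y_{ijk}$ for the 2-edges. The polytope $P_{\mathbf{SQTSP}_n}$ is the convex hull of the incidence vectors $(x,y)$ of all tours, and its projection to the $x$-variables is the usual polytope $P_{\mathbf{STSP}_n}$. The basic model consists of $x,y\ge0$ and

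$$\sum_{j}x_{ij}=2\quad\text{for all nodes } i,\tag{1}$$

$$x_{ij}=\sum_k y_{ijk}=\sum_k y_{kij}\quad\text{for all edges } ij.\tag{2}$$

A *lifting* of a valid inequality $a^Tx\le b$ of $P_{\mathbf{STSP}_n}$ is an inequality

$$a^Tx+\alpha^Ty\le b\quad\text{with }\alpha\ge0\tag{3}$$

that is valid for $P_{\mathbf{SQTSP}_n}$. The sign condition makes (3) a strengthening. Without it, (1) and (2) would allow us to write every valid inequality in this form.

The liftings of Fischer and Helmberg [3] count a 2-edge $ikj$ like the edge $ij$. For the clique tree inequalities of Grötschel and Pulleyblank [8], A. Fischer and F. Fischer [2] showed that one can also count 2-edges that cut off their middle node from the rest of the clique tree. For subtour elimination constraints this yields facets. They note that facets should not be expected in general, which suggests looking for larger coefficients and further types of 2-edges.

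Our aim is to determine the worst-case gap that remains after all such improvements. We therefore impose all liftings of all clique tree inequalities at once, and require $x\in P_{\mathbf{STSP}_n}$ as well. Theorem 11 states that for large $n$ this relaxation can have value 0 while every tour costs at least 2. The costs only count the changes between two edge colors. The theorem also covers the liftings of all inequalities obtained by zero node lifting [10] from nontrivial facets on at most $10^{-9}n$ nodes, whatever their coefficients.

The closest worst-case result we know is due to Goemans [6]. For the graphical problem with linear costs he proved that clique tree inequalities improve the subtour bound by a factor of at most $8/7$. We are not aware of an earlier lower bound against the family of all liftings (3). This family is strong: by Theorem 13 the liftings of a single subtour elimination constraint leave no gap on bipartite graphs.

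Our fractional point is an average of unions of two cycles, one of which is nearly uniformly random on its nodes. Such a union violates a lifting by at most the price of joining the two cycles. We show that the random cycles have enough expected slack to pay this price, for every choice of the lifting coefficients.

Section 2 collects the properties of liftings and clique trees that we need. Section 3 bounds the slack of random cycles, and Section 4 presents the instance. Sections 5 and 6 treat the bipartite and the asymmetric case.

## 2 Clique tree inequalities and their liftings

For a vector $f$ indexed by edges or by 2-edges, $f(K)$ denotes its sum over the edges or 2-edges of a path or cycle $K$. A *root* of an inequality is a tour that satisfies it with equality.

**Definition 1 (see [8])** *A* clique tree *$C$ consists of pairwise disjoint* handles *$H\in\mathcal H$ and pairwise disjoint* teeth *$T\in\mathcal T$, all subsets of $V$, whose intersection graph is a tree. Each tooth has between $2$ and $n-2$ nodes, at least one of which lies in no handle. Each handle meets an odd number of teeth, and at least three.*

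Let $a_{ij}$ be the number of sets in $\mathcal H\cup\mathcal T$ that contain both $i$ and $j$. The clique tree inequality is

$$a^Tx\le s(C):=\sum_{Z\in\mathcal H\cup\mathcal T}|Z|-|\mathcal H|-\tfrac{3|\mathcal T|-1}{2}.\tag{4}$$

It defines a facet of $P_{\mathbf{STSP}_n}$ different from the trivial facets $x_{ij}\ge0$ [7, 8]. Hence every edge lies in a root. A single tooth gives a subtour elimination constraint.

Let $c_{ij}$ be the number of sets in $\mathcal H\cup\mathcal T$ that contain exactly one of $i,j$. Every cycle $K$ with node set $R$ satisfies

$$c(K)=2\sum_{Z\in\mathcal H\cup\mathcal T}|Z\cap R|-2a(K).\tag{5}$$

So (4) is equivalent to $c^Tx\ge 2|\mathcal H|+3|\mathcal T|-1$, which is of the following kind.

**Definition 2** *A valid inequality $c^Tx\ge c_0$ of $P_{\mathbf{STSP}_n}$ is* metric *if $c\ge0$ satisfies the triangle inequality and every edge lies in a root. We put $c_{ii}=0$. Nodes $i,j$ with $c_{ij}=0$ are* twins, *and the equivalence classes of this relation are the* classes *of the inequality.*

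Every nontrivial facet has a metric form, for example the tight triangular form of Naddef and Rinaldi [10]. Their *zero node lifting* replaces each node by a nonempty set of twins. Applied to a metric inequality on $m$ nodes, it gives a metric inequality with at most $m$ classes. Indeed, validity follows by shortcutting, and roots arise from the old roots by visiting twins consecutively in any order.

For a clique tree we have $c_{ij}\le4$. Its intersection tree has $|\mathcal H|+|\mathcal T|-1\ge3|\mathcal H|$ edges. Hence the number of classes is at most

$$1+|\mathcal H|+|\mathcal T|+(|\mathcal H|+|\mathcal T|-1)\le3|\mathcal T|.\tag{6}$$

Scaling an inequality or adding equations (1) to it does not affect which points of the basic model satisfy its liftings. We may therefore work with liftings $c^Tx-\alpha^Ty\ge c_0$ of metric inequalities. By (2) such a lifting reads

$$g^Ty\ge c_0\qquad\text{with}\qquad g_{ijk}:=\tfrac12(c_{ij}+c_{jk})-\alpha_{ijk}.\tag{7}$$

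**Lemma 3** *In a lifting of a metric inequality, $\alpha$ vanishes on all 2-edges of the roots of $c^Tx\ge c_0$, and*
$$0\le\alpha_{ijk}\le c_{ij}+c_{jk}-c_{ik}.$$
*In particular $|g_{ijk}|\le\frac12(c_{ij}+c_{jk})$, and $\alpha_{ijk}=0$ if $j$ is a twin of $i$ or of $k$.*

**Proof.** Every tour $K$ satisfies $0\le\alpha(K)\le c(K)-c_0$, which gives the first claim. Take a root containing $ik$, shortcut it at $j$, and insert $j$ between $i$ and $k$. The new tour $K$ contains $ijk$ and satisfies $c(K)\le c_0+c_{ij}+c_{jk}-c_{ik}$. $\square$

We also need a supply of roots of (4). As in [2] we describe them by path systems, here without blocked nodes. A *path system* is a partition of $V$ into paths, where single nodes are allowed. It is *optimal* if the values $a(P)$ of its paths sum to at least $s(C)$. Since (4) is valid and $a\ge0$, joining the paths of an optimal system in any order and direction gives a root, and the joining edges have $a_{ij}=0$.

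The next proof moves an end of a path along the clique tree, an idea that also underlies [2, Lemma 7].

**Lemma 4** *For every clique tree there are at least $(|\mathcal T|-1)/4$ node-disjoint paths, called* links, *with the following properties. Each link $P$ has an integer* depth *and two disjoint subpaths $S(P),S'(P)$, called* stubs, *such that*

*(i) an end node of $S(P)$ and an end node of $S'(P)$ lie in a common handle,*

*(ii) for each stub $S$ of $P$ there is an optimal path system that has $S$ among its paths, as well as every link other than $P$ whose depth is at least that of $P$.*

**Proof.** Whenever a path runs through a set of nodes below, it does so in one fixed order of $V$.

Hang the intersection tree from a tooth $T_0$. For a tooth $T$ with parent $H$, let $S(T,H)$ run through the nodes of $T$ that lie in no handle and then through $T\cap H$. For a handle $H$ with parent $T^*$, let $M(H,T^*)$ run through $H\cap T^*$ and then through the nodes of $H$ that lie in no tooth.

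Each handle $H$ has a positive even number of children. Split them into pairs and mark one pair. The path of a pair $\{T,T'\}$ consists of $S(T,H)$, then $M(H,T^*)$ if the pair is marked, and then $S(T',H)$ reversed. Add a path through the nodes of $T_0$ that lie in no handle, and add the nodes outside the clique tree as single nodes. This is a path system.

In this system a handle with $2j$ children splits into $j$ subpaths, and a tooth with $j$ children splits into $j+1$ subpaths. These numbers sum to $\frac{|\mathcal T|-1}{2}+|\mathcal T|+|\mathcal H|$. A set $Z$ that splits into $j$ subpaths contains at least $|Z|-j$ edges of the system. So the system is optimal by (4).

The links are the paths of the unmarked pairs and of those pairs that are the only pair of their handle. They comprise at least half of the $(|\mathcal T|-1)/2$ pairs. The stubs of a link are $S(T,H)$ and $S(T',H)$, and its depth is the distance from $T_0$ to $H$ in the tree. Then (i) holds.

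For (ii) let $S=S(T,H)$, and repeat the construction with $T$ in place of $T_0$. Only handles on the tree path from $T_0$ to $T$ change their parent. Apart from $H$ they are closer to $T_0$ than $H$ is, and we pair their children arbitrarily. At the handles off this path we keep all pairs and marks. At $H$ we replace $\{T,T'\}$ by $\{T^*,T'\}$, make this the marked pair, and keep the other pairs. All links named in (ii) are unchanged.

Finally cut $T\cap H$ out of the path of $\{T^*,T'\}$, close the gap, and append these nodes to the path through the nodes of $T$ that lie in no handle. That path becomes $S$. Now $H$ splits into one subpath more and $T$ into one fewer, so the system is still optimal. $\square$

## 3 The slack of random cycles

Fix a lifting (7) and a set $R\subseteq V$ of $N$ nodes. We want lower bounds on

$$\Gamma(R):=\mathbb E\,g(K)-\min_K g(K),$$

where $K$ ranges over the cycles with node set $R$ and the expectation is uniform. We generate $K$ by placing the nodes of $R$ at random on the *positions* $\mathbb Z_N$.

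Suppose that $R$ contains $k$ disjoint *groups* of $\ell\ge2$ nodes each, with $k\ell\ge\theta N$. Throughout this section $\ell$ and $\theta>0$ are fixed and $N$ is large. No threshold for $N$ and no error term depends on $c$ or $\alpha$.

**Definition 5** *The* pattern *of a placement consists of the position of each ungrouped node and the partition of the other positions, the* grouped positions, *into the $k$* blocks *occupied by the groups. It does not record which group occupies which block.*

*A* contact *is a pair of positions at cyclic distance one or two that lie in the same block. A* cluster *is the set of positions of a component of the graph formed by the contacts. An interval of positions is* clean *if all its positions are grouped and belong to no contact.*

Given a pattern $\Pi$, the groups are assigned to the blocks uniformly at random. The nodes of each group are then placed uniformly and independently within their block. Write $\bar g(\Pi)=\mathbb E[g(K)\mid\Pi]$.

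The contacts tell us which of any three consecutive positions share a block. Together with the positions of the ungrouped nodes, this determines the distribution of the 2-edge on these positions. Hence

$$\bar g(\Pi)\text{ depends only on the positions of the ungrouped nodes and on the contacts.}\tag{8}$$

The next lemma allows us to prescribe the contacts.

**Lemma 6** *Let $\Pi$ be a pattern. Let $D_1,\dots,D_m$ be disjoint sets of at most $\ell$ grouped positions each, with $m+4\ell+1<k$. Then there is a pattern $\Pi'$ with the same positions of the ungrouped nodes in which $D_1,\dots,D_m$ are contained in distinct blocks and every contact is contained in some $D_i$.*

**Proof.** Among the partitions into blocks that put the $D_i$ into distinct blocks, choose one with the fewest contacts. Suppose that some contact lies in no $D_i$. Then one of its positions $z$ lies in none of the $D_i$. Let $B$ be the block of $z$.

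At most $4\ell+1$ blocks contain a position within distance two of $B$. So there is a block $B'$ that is not among them and contains no $D_i$. Exchange $z$ with a position of $B'$. This destroys a contact and creates none, a contradiction. $\square$

Each cluster of $\Pi$ lies in one block. Using a cluster as one of the $D_i$ therefore reproduces exactly its contacts.

A contact $\{j,j+1\}$ is *isolated* if it is a cluster and the positions $j-1,j+2$ are grouped. For a fixed integer $w$, a pattern is *regular* if it has at most $\sqrt N$ contacts and at least $2\lceil\sqrt N\rceil$ disjoint clean intervals of length $w$.

**Lemma 7** *The random pattern is regular with probability $1-o(1)$. Let $Y$ be the number of its isolated contacts if it is regular, and $0$ otherwise. Then $\mathbb EY\ge(\ell-1)\theta^3-o(1)$.*

**Proof.** Let $X$ be the number of contacts and put $\vartheta=k\ell/N\ge\theta$. There are $2N$ possible contacts. Each occurs with probability $O(1/N)$, and any two occur together with probability $O(1/N^2)$. Thus $\mathbb EX^2=O(1)$, and $X\le\sqrt N$ with probability $1-o(1)$.

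Fix $\lfloor N/w\rfloor$ disjoint intervals of length $w$. One of them consists of grouped positions with probability $\vartheta^w+o(1)$, and two of them do so with probability $\vartheta^{2w}+o(1)$. By Chebyshev's inequality, with probability $1-o(1)$ at least $\theta^wN/(2w)$ of them consist of grouped positions. At most $2X$ of these are not clean. This proves the first claim.

The pair $\{j,j+1\}$ is a contact with probability $\vartheta(\ell-1)/(N-1)$. Given this, it is isolated with probability $\vartheta^2+o(1)$. So the expected number of isolated contacts is $(\ell-1)\vartheta^3+o(1)$. By the Cauchy–Schwarz inequality, irregular patterns contribute at most $(\mathbb EX^2\cdot o(1))^{1/2}=o(1)$ to this expectation. $\square$

We apply these tools twice. In the first application the groups consist of twins.

**Lemma 8** *Consider a lifting of a metric inequality. Suppose that the groups have $\ell=10^6$ nodes, that each lies within a class, and that together they contain at least $0.9N$ nodes. Let $\bar c$ be the mean of $c_{uv}$ over all pairs of nodes from different groups. Then $\Gamma(R)\ge10^5\,\bar c$ for large $N$.*

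**Proof.** Let $\gamma$ be the mean of $g$ over the 2-edges whose nodes lie in three different groups. By Lemma 3, the expected value of $g$ on three consecutive grouped positions is

- $\gamma$ if they lie in three different blocks,
- $\bar c/2$ if the middle position shares its block with exactly one of the others,
- $0$ if they lie in one block.

Since $2(3\gamma-\bar c)+3(\bar c-2\gamma)=\bar c$, one of the following two cases occurs. In both, let $\Pi$ be a regular pattern for $w=5$.

1) $3\gamma-\bar c\ge\bar c/5$. Apply Lemma 6 to the clusters of $\Pi$ and to the middle triples of $\ell$ disjoint clean intervals. In each interval the expected values $\gamma,\gamma,\gamma$ become $\bar c/2,0,\bar c/2$. All other expected values are unchanged. So $\bar g(\Pi)-\bar g(\Pi')\ge\ell\bar c/5$.

2) $\bar c-2\gamma\ge\bar c/5$. Apply Lemma 6 to the clusters of $\Pi$ that are not isolated contacts. At each isolated contact the expected values $\bar c/2,\bar c/2$ become $\gamma,\gamma$. All others are unchanged. So $\bar g(\Pi)-\bar g(\Pi')\ge Y\bar c/5$.

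Now $\Gamma(R)$ is the expectation of the nonnegative quantity $\bar g(\Pi)-\min_K g(K)$, and $\min_K g(K)\le\bar g(\Pi')$. By Lemma 7, for large $N$ the pattern is regular with probability at least $1/2$, and $\mathbb EY\ge\ell/2$. In both cases $\Gamma(R)\ge\ell\bar c/10$. $\square$

A clique tree may have no twins at all. In the second application the groups are the node sets of links. We keep all contacts but arrange the blocks so that the cycle can be compared with roots.

**Lemma 9** *Consider a lifting of a clique tree inequality. Suppose that $R$ contains $k\ge\theta N/\ell$ links $P$ with $\ell$ nodes each, such that all $S(P)$ have $s$ nodes and all $S'(P)$ have $s'$ nodes. Then for large $N$*
$$\Gamma(R)\ge\pi\sqrt N,\qquad\text{where }\pi:=1/(11\,\ell!\,\ell^8).$$

**Proof.** Take the node sets of these links as groups. Let $\Pi$ be a regular pattern for $w=4\ell+2$, and form $\lceil\sqrt N\rceil$ pairs from its disjoint clean intervals. In each pair, label initial parts of the two intervals with the words

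$$4\,(1\,0\,2\,3)^{s}\,(1\,2\,3)^{\ell-s}\,5\qquad\text{and}\qquad 4'\,(1'\,0\,2'\,3')^{s'}\,(1'\,2'\,3')^{\ell-s'}\,5',$$

where exponents denote repetition. For each pair, the eleven labels define eleven sets of positions. Each set has at most $\ell$ elements, since $s+s'\le\ell$. Two positions in the same set have distance at least three.

Apply Lemma 6 to all these sets and to the clusters of $\Pi$. These are $O(\sqrt N)$ sets, so the lemma applies. The resulting pattern $\Pi'$ has the same contacts as $\Pi$. By (8), $\bar g(\Pi')=\bar g(\Pi)$.

Let $K$ be a random cycle with pattern $\Pi'$, and consider one pair of words. Let $P_0,P_1,\dots,P_5,P_1',\dots,P_5'$ be the links that occupy the blocks of its labels. Put $S=S(P_0)$ and $S'=S'(P_0)$. We call the pair *successful* if

a) $P_0$ has minimum depth among the eleven links,

b) the positions labeled $0$ carry the nodes of $S$ in the first word and those of $S'$ in the second,

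c) the first two and the last two positions of each word carry end nodes of links.

By symmetry a) has probability at least $1/11$. Given the assignment of links to blocks, b) has probability at least $1/\ell!$. Condition c) concerns one position in each of eight further blocks. So the pair is successful with probability at least $\pi$.

We claim that a successful pair allows us to decrease $g(K)$ by at least 2.

The first word carries a path $uAv$, where $u$ is an end of $P_4$ and $v$ is an end of $P_5$. The path $A$ consists of exactly the nodes of $P_1,S,P_2,P_3$. It starts at an end of $P_1$ and finishes at an end of $P_3$. Put $A^*=P_1SP_2P_3$. We direct $P_1$ and $P_3$ so that $A^*$ has the same first and last node as $A$. We direct $S$ so that it finishes in the handle of Lemma 4(i).

By a) and Lemma 4(ii), some root contains $uA^*v$. Its $g$-value is $c_0$ by Lemma 3. Replacing $A^*$ by $A$ in this root gives a tour, whose $g$-value is at least $c_0$. The 2-edges with middle node outside $A$ are unchanged. Hence

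$$g(uA^*v)\le g(uAv).$$

So we can replace $A$ by $A^*$ in $K$ without increasing $g$. In the same way we replace the inner part of the second word by $P_1'S'P_2'P_3'$.

Next remove $S'$ from between $P_1'$ and $P_2'$ and close the gap. Insert $S'$ between $S$ and $P_2$ so that the edge from $S$ to $S'$ lies in their common handle. The three deleted edges join paths of optimal systems and have $a$-value 0. Thus $a(K)$ increases by at least 1, and by (5) $c(K)$ decreases by at least 2. All deleted 2-edges lie in roots, so $\alpha(K)$ does not decrease. This proves the claim.

These changes keep the first two and the last two nodes of both words. They can therefore be made for all successful pairs independently. Taking expectations gives

$$\min_K g(K)\le\bar g(\Pi)-2\pi\sqrt N$$

for every regular $\Pi$. Since $\Pi$ is regular with probability at least $1/2$, the lemma follows. $\square$

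## 4 An instance with infinite gap

Put $\varepsilon=10^{-9}$ and $L=26/\varepsilon$. Let $n$ be large and $p=\lfloor n/4\rfloor-1$. Partition $V$ into four nodes $t,t',q,q'$, three sets $V_i=\{v_{i,1},\dots,v_{i,p}\}$ for $i=1,2,3$, and a set $V_0$. Then $p\le|V_0|\le p+3$.

For $1\le i<j\le3$ and $J=\{l_1<\dots<l_m\}\subseteq\{1,\dots,p\}$, let $Q(i,j,J)$ be the cycle

$$t,\ v_{i,l_1},\ v_{j,l_1},\ \dots,\ v_{i,l_m},\ v_{j,l_m},\ t',\ q.$$

We use two families of such cycles.

- $\mathcal Q_1$ consists of the three cycles with $J=\{1,\dots,p\}$.
- $\mathcal Q_2$ consists of the $\binom{2L}{L}$ cycles $Q(1,2,J)$, where $J$ is the set of all indices in $L$ of the $2L$ residue classes modulo $2L$.

Put $\mathcal Q=\mathcal Q_1\cup\mathcal Q_2$, and let $R_Q$ be the set of nodes not on $Q$. For large $n$, both $Q$ and $R_Q$ have at least $n/5$ nodes. A set of at most $L$ nodes involves at most $L$ residue classes. Hence

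$$\text{every set of at most $L$ nodes of }V\setminus\{t,t',q\}\text{ lies in }R_Q\text{ for some }Q\in\mathcal Q_2.\tag{9}$$

Color *blue* the edges of the cycles in $\mathcal Q$, all edges at $t$, and the edge $t'q'$. Color all other edges *red*. The cost $d_{ijk}$ is 1 if $ij$ and $jk$ have different colors, and 0 otherwise. Exchanging $q$ and $q'$ preserves the colors.

Within $R_Q$ each node meets at most $\Delta:=2|\mathcal Q|$ blue edges, and $\Delta$ does not depend on $n$. The three sets $R_Q$ with $Q\in\mathcal Q_1$ are $R_i=V_0\cup V_i\cup\{q'\}$ for $i=1,2,3$. They contain no blue edge.

We now generate a random union $F$ of a blue and a red cycle.

1. Choose each $Q\in\mathcal Q_1$ with probability $1/6$ and each $Q\in\mathcal Q_2$ with probability $1/(2|\mathcal Q_2|)$.
2. Choose a cycle $K$ with node set $R_Q$ uniformly at random.
3. While this cycle has a blue edge, orient it and write $u^+$ for the successor of $u$. Take a blue edge $uu^+$ and a disjoint edge $vv^+$ such that $uv$ and $u^+v^+$ are red. Replace $uu^+,vv^+$ by $uv,u^+v^+$. All choices are made by a fixed rule.
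4. Let $\tilde K$ be the resulting red cycle, and put $F=Q\cup\tilde K$.

In step 3 at most $2\Delta+3$ edges $vv^+$ are unsuitable, so an exchange is always possible. Each exchange reduces the number of blue edges and replaces four 2-edges. The expected number of exchanges is at most the expected number of blue edges of $K$, which is at most

$$\frac{\Delta|R_Q|}{2}\cdot\frac{2}{|R_Q|-1}\le2\Delta.\tag{10}$$

For $Q\in\mathcal Q_1$ we have $\tilde K=K$.

Let $z$ be the expected incidence vector of $F$, and let $z'$ arise from $z$ by exchanging $q$ and $q'$. Our point is

$$(x^*,y^*):=\tfrac12(z+z').$$

We first bound the price of joining the two cycles.

**Lemma 10** *Consider a lifting of a metric inequality. Let $W\subseteq V$ satisfy $|V\setminus W|\le n/50$ and $c_{uv}\le\rho$ for all $u,v\in W$. Then*
$$g(Q)+g(K)\ge c_0-8\rho$$
*for every $Q\in\mathcal Q$ and every cycle $K$ with node set $R_Q$.*

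**Proof.** Both cycles have more than $4|V\setminus W|$ nodes, so each has four consecutive nodes in $W$. Delete the middle edges of these two paths and join the cycles to a tour. This replaces four 2-edges inside $W$ by four others inside $W$. By Lemma 3 the value of $g$ changes by at most $8\rho$, and the tour has value at least $c_0$. $\square$

We can now prove the main result.

**Theorem 11** *There is an $n_0$ such that the following holds for all $n\ge n_0$. Every tour has cost at least $2$ with respect to $d$. The point $(x^*,y^*)$ is nonnegative, satisfies (1) and (2), and has cost $d^Ty^*=0$. Moreover,*

*(i) $x^*\in P_{\mathbf{STSP}_n}$,*

*(ii) the point satisfies every lifting of every metric inequality with at most $10^{-9}n$ classes,*

*(iii) the point satisfies every lifting of every clique tree inequality.*

**Proof.** All edges at $t$ are blue, and a node of $V_0$ meets only one blue edge. So every tour uses both colors and costs at least 2. The point $(x^*,y^*)$ is an average of incidence vectors of partitions of $V$ into monochromatic cycles. Hence it is nonnegative, satisfies (1) and (2), and has cost 0.

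For (i), let $F'$ arise from $F$ by exchanging $q$ and $q'$. Deleting $q$ and $q'$ from $F$ leaves a path with ends $t,t'$ and a path with ends $u,v$, say. Adding the paths $tqu$ and $t'q'v$ gives a tour. Adding $tq'u$ and $t'qv$ instead gives another tour. Together these tours use each edge as often as $F$ and $F'$ together. Averaging over $F$ proves (i).

The families in (ii) and (iii) are invariant under permutations of the nodes. So it suffices to treat $z$, that is, to prove $\mathbb E\,g(F)\ge c_0$ for each lifting (7) in question.

*Proof of (ii).* For $j=0,\dots,3$, split the intersection of $V_j$ with each class into as many groups of $10^6$ nodes as possible. At most $10^6\varepsilon n=n/1000$ nodes of $V_j$ remain ungrouped. Let $U_j$ be the set of grouped nodes of $V_j$, and put $U=U_0\cup\dots\cup U_3$. For large $n$ we have $|U_0|\ge n/5$ and $|V\setminus U|\le n/100$, and Lemma 8 applies to each of $R_1,R_2,R_3$.

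Let $\bar c$ be the largest of the three mean distances in that lemma, attained for $R_h$. Distances within groups are zero, so

$$\sum_{u\in U_0}\sum_{v\in U}c_{uv}\le\sum_{i=1}^3|R_i|^2\,\bar c\le n^2\bar c.$$

Thus some $o\in U_0$ satisfies $\sum_{v\in U}c_{ov}\le5n\bar c$. At most $n/100$ nodes $v\in U$ have $c_{ov}>500\bar c$; this also holds if $\bar c=0$. The other nodes of $U$ form a set $W$ as in Lemma 10, with $\rho=1000\bar c$.

It follows that $g(F)\ge c_0-8000\bar c$ for every outcome $F$. With probability $1/6$ we have $R_Q=R_h$, and then $\tilde K$ is uniformly distributed. Lemma 10, applied to a cycle on $R_h$ that minimizes $g$, shows that the conditional expectation of $g(F)$ is at least $c_0-8000\bar c+\Gamma(R_h)$. By Lemma 8,

$$\mathbb E\,g(F)\ge c_0-8000\,\bar c+\tfrac16\cdot10^5\,\bar c\ge c_0.$$

*Proof of (iii).* By (ii) we may assume that the clique tree inequality has more than $\varepsilon n$ classes. Then $|\mathcal T|>\varepsilon n/3$ by (6), and for large $n$ Lemma 4 gives at least $\varepsilon n/13$ links. The links are disjoint. So at most $n/L=\varepsilon n/26$ of them have more than $L$ nodes, and at most three meet $\{t,t',q\}$. At least $\varepsilon n/27$ links remain.

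By (9) each remaining link lies in some $R_Q$ with $Q\in\mathcal Q_2$. There are at most $L^3$ possibilities for the sizes of a link and its two stubs. Hence one of these sets $R_Q$ contains at least $\varepsilon n/(27L^3|\mathcal Q_2|)$ links that agree in all three sizes. Lemma 9 gives

$$\Gamma(R_Q)\ge\pi_0\sqrt n$$

for large $n$. Only the finitely many values $\ell\le L$ occur, so neither $\pi_0>0$ nor the threshold for $n$ depends on the clique tree or the lifting.

Since $c\le4$, Lemma 10 applies with $W=V$ and $\rho=4$. Thus $g(F)\ge c_0-32$ for every outcome. By Lemma 3, each exchange in step 3 changes $g$ by at most 32. By (10), the conditional expectation of $g(F)$ for the cycle $Q$ just found is therefore at least $c_0-32+\Gamma(R_Q)-64\Delta$. Consequently

$$\mathbb E\,g(F)\ge c_0-32+\frac{\pi_0\sqrt n-64\Delta}{2|\mathcal Q_2|}\ge c_0$$

for large $n$. $\square$

In particular, the point satisfies inequalities (12)–(15) of [2] and every valid inequality obtained from them by raising coefficients of $y$-variables.

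The theorem is asymptotic. The value of $n_0$ given by the proof is very large, so the result says nothing about the use of liftings on small instances. We also do not know whether the gap stays infinite when the liftings of *all* facets of $P_{\mathbf{STSP}_n}$ are added. For facets with more than $10^{-9}n$ classes our proof relies on Lemma 4.

**Remark 12** The gap of this instance is closed by a class of inequalities that can be separated in polynomial time. Let $s\ne t$ be nodes, and let $D$ be an edge set that contains all edges at $t$ and no edge at $s$ other than $st$. Every tour uses edges inside and outside $D$, so

$$\sum_{ijk:\ |\{ij,jk\}\cap D|=1}y_{ijk}\ge2\tag{11}$$

is valid. This is the analogue, in the line graph, of the generalized subtour elimination constraints of [5]. For fixed $s,t$, separation is one minimum cut computation in the line graph with capacities $y$. For $s\in V_0$ and $D$ the set of blue edges, (11) reads $d^Ty\ge2$. So for large $n$ the inequalities (11) are not implied by all liftings of clique tree inequalities together.

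## 5 The bipartite case

No example like that of Theorem 11 can be supported on a bipartite graph. Let $n$ be even and let $I\subset V$ with $|I|=n/2$. An edge is *crossing* if it has exactly one node in $I$. A 2-edge or a tour is crossing if all its edges are.

**Theorem 13** *Let $(x,y)\ge0$ satisfy (1) and (2), with $x_{ij}=0$ for all edges that are not crossing. Then $(x,y)\in P_{\mathbf{SQTSP}_n}$ if and only if the point satisfies every lifting of the subtour elimination constraint $\sum_{ij\subseteq I}x_{ij}\le n/2-1$.*

**Proof.** Only sufficiency needs a proof. Suppose that $(x,y)\notin P_{\mathbf{SQTSP}_n}$. By (1) and (2), the vector $y$ is supported on crossing 2-edges, has sum $n$, and determines $x$. So there are a vector $\gamma$ on the crossing 2-edges and a number $\gamma_0$ with

$$\gamma^Ty<\gamma_0\le\gamma(K)\quad\text{for all crossing tours }K.$$

Add a large constant $M$ to all entries of $\gamma$ and divide by $\gamma_0+Mn$. We may then assume that $\gamma_0=1$ and $0\le\gamma\le\frac12$. We claim that

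$$\sum_{ij\subseteq I}x_{ij}+\sum_{ijk\text{ crossing}}\bigl(\tfrac12-\gamma_{ijk}\bigr)y_{ijk}\le\frac n2-1\tag{12}$$

is a lifting.

For a crossing tour $K$ the left-hand side is $n/2-\gamma(K)\le n/2-1$. Any other tour has $2m<n$ crossing edges, and it has $n/2-m\ge1$ edges inside each of $I$ and $V\setminus I$. Its crossing edges therefore form at least two maximal paths, which contain at most $2m-2$ crossing 2-edges. So the left-hand side is at most $(n/2-m)+(m-1)=n/2-1$.

At the given point the left-hand side of (12) is $n/2-\gamma^Ty>n/2-1$. $\square$

## 6 The asymmetric case

For directed tours we use variables $\bar x_{(i,j)}$ and $\bar y_{(i,j,k)}$ and the corresponding polytopes $P_{\mathbf{ATSP}_n}$ and $P_{\mathbf{AQTSP}_n}$. The directed version of $a^Tx\le b$ gives both arcs $(i,j)$ and $(j,i)$ the coefficient $a_{ij}$. Directed clique tree inequalities were studied by Fischetti [4].

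A lifting now adds a term $\bar\alpha^T\bar y$ with $\bar\alpha\ge0$ such that the result is valid for $P_{\mathbf{AQTSP}_n}$. The coefficients $\bar\alpha_{(i,j,k)}$ and $\bar\alpha_{(k,j,i)}$ may differ, as they do in [2, Theorem 14]. This freedom does not help on our instance.

**Theorem 14** *Let $n\ge n_0$, and give $(i,j,k)$ the cost $d_{ijk}$. Then every directed tour costs at least $2$. The point defined by $\bar x_{(i,j)}=x^*_{ij}/2$ and $\bar y_{(i,j,k)}=y^*_{ijk}/2$ has cost $0$. It satisfies $\bar x\in P_{\mathbf{ATSP}_n}$, the equations*
$$\bar x_{(i,j)}=\sum_k\bar y_{(i,j,k)}=\sum_k\bar y_{(k,i,j)},$$
*and every lifting of the directed version of a clique tree inequality or of a metric inequality with at most $10^{-9}n$ classes.*

**Proof.** The claims on the costs and the equations follow from Theorem 11 and (2). Write $x^*$ as a convex combination of tours and give both orientations of each tour half of its weight. This shows $\bar x\in P_{\mathbf{ATSP}_n}$.

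Given a directed lifting, put $\alpha_{ijk}=\frac12(\bar\alpha_{(i,j,k)}+\bar\alpha_{(k,j,i)})\ge0$. Averaging over the two orientations of a tour shows that $a^Tx+\alpha^Ty\le b$ is valid for $P_{\mathbf{SQTSP}_n}$. Its left-hand side at $(x^*,y^*)$ equals that of the directed lifting at $(\bar x,\bar y)$. By Theorem 11 this value is at most $b$. $\square$
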